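\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CD}[1]{{}^{C}\!D_{\gamma^{#1}}^{\alpha_{#1},\beta_{#1}}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Optimality Conditions for Combined Fractional Variational Problems
of Variable Order from a Single Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the necessary optimality conditions of Tavares, Almeida
and Torres for functionals with higher-order combined Caputo derivatives of variable
order and a free terminal time. The first variation is written as one integral,
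which a single explicit perturbation turns into the integral of a square.
Both Euler--Lagrange equations, and all the transversality conditions associated with
the state, are read off from the resulting identity. Neither the integration by parts
formula for fractional derivatives nor the fundamental lemma of the calculus of
variations is used. Changing one coefficient gives the conditions for problems with
a time delay, in any order. Two examples clarify the provisos implicit in the
original statement.
\end{abstract}


\section{Introduction}

Fractional calculus studies integrals and derivatives whose order need not be an
integer \cite{Kilbas}. Following Samko and Ross \cite{SamkoRoss}, the order may also
vary from point to point. A left derivative depends on the past of a function and
a right derivative on its future. The combined Caputo derivative of Malinowska and
Torres \cite{MT} is a weighted sum of the two.

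The minimization of functionals containing fractional derivatives goes back to Riewe
\cite{Riewe}. For combined Caputo derivatives of variable order and a free terminal
time, Tavares, Almeida and Torres found necessary conditions, first for orders below
one \cite{TAT15} and then for arbitrary orders \cite[Theorem~3.1]{TAT}. The latter is
the main theorem of \cite{TAT}, and it has a companion for problems with delay
\cite[Theorem~4.1]{TAT}. This material reappears in
\cite[Sections~4.3 and~4.4]{book}; we know of no other proof.

The argument in \cite{TAT} starts from a higher-order fractional integration by parts
formula. The cost is integrated over $[a,T]$ while the derivatives refer to $[a,b]$,
so the integrals are split, as in \cite{AT}, and the formula is applied three times
for each of the $n$ derivatives. The boundary terms are then regrouped according to
the $2n$ values $h^{(j)}(T)$, $h^{(j)}(b)$ of the perturbation $h$. Finally, the
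conditions are separated by using the fundamental lemma on two intervals and further
perturbations with prescribed boundary values.

Our purpose is to remove these steps. We define functions $p_0,\ldots,p_n$ by
integrating backwards from $b$, so that their values at $b$ and their jumps at $T$
are known in advance. No boundary terms then appear, and one perturbation shows that
$p_n=0$. Apart from the elementary condition obtained by varying $T$, the theorem
becomes a list of the defining properties of the $p_j$.

The ingredients have a long history. Integrating the coefficients of the first
variation, and choosing a perturbation that produces a square, belong to the classical
method of du Bois-Reymond \cite{dBR}; see \cite{SAT} for integral forms of the
conditions with higher integer orders. The $p_j$ play the role of the costates of
optimal control \cite{Pontryagin}, and the conditions at $T$ that of the
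Weierstrass--Erdmann corner conditions. Fractional versions of du Bois-Reymond's lemma
are found in \cite{BI,Ferreira,LT}. The description of two-sided fractional operators
by kernels comes from the generalized fractional calculus \cite{Agrawal,BOT,OMT}.
Closest to our argument are the proof of \cite[Theorem~3.1]{BF}, which reduces the
first variation to a classical one by Fubini's theorem, and \cite{YYM}, which obtains
transversality conditions without integrating by parts. Both treat one left derivative
of constant order at most one on a fixed interval. Our contribution is to arrange these
ideas so that they give all the conditions of \cite{TAT} at once.

The text is organized as follows. Section~\ref{sec:FC} defines the operators and
writes them in terms of a kernel (Lemma~\ref{lem:kernel}). Section~\ref{sec:HO}
proves the main result (Theorem~\ref{thm:main}), and Section~\ref{sec:delay} treats
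the delay (Theorem~\ref{thm:delay}). Examples are given in Section~\ref{sec:ex}
and closing comments in Section~\ref{sec:conc}.


\section{Fractional operators of variable order}
\label{sec:FC}

We use the operators of \cite{TAT}, writing $\alpha$ for $\alpha(\cdot,\cdot)$.
As there, every order is a continuous function on $[a,b]^2$.

\begin{definition}[Riemann--Liouville integrals and derivatives]
Let $s\in[a,b]$. For an order $\mu$ with values in $(0,1)$, put
$$
{}_sI_t^{\mu}y(t)=\int_s^t\frac{(t-\tau)^{\mu(t,\tau)-1}}{\Gamma(\mu(t,\tau))}\,y(\tau)\,d\tau,
\qquad
{}_tI_s^{\mu}y(t)=\int_t^s\frac{(\tau-t)^{\mu(\tau,t)-1}}{\Gamma(\mu(\tau,t))}\,y(\tau)\,d\tau.
$$
These are functions of $t$ on $[s,b]$ and on $[a,s]$, respectively. For
$i\in\mathbb{N}$ and an order $\alpha$ with values in $(i-1,i)$, put
$$
{}_sD_t^{\alpha}y=\frac{d^i}{dt^i}\,{}_sI_t^{i-\alpha}y,
\qquad
{}_tD_s^{\alpha}y=(-1)^i\frac{d^i}{dt^i}\,{}_tI_s^{i-\alpha}y,
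$$
with one-sided derivatives at the ends of those intervals.
\end{definition}

\begin{definition}[Combined Caputo derivative]
Let $\alpha_i,\beta_i$ be orders with values in $(i-1,i)$, and let
$\gamma^i=(\gamma_1^i,\gamma_2^i)\in[0,1]^2$. For $x\in C^i([a,b])$, put
$$
\CD{i}x=\gamma_1^i\,{}_aI_t^{i-\alpha_i}x^{(i)}
+(-1)^i\gamma_2^i\,{}_tI_b^{i-\beta_i}x^{(i)}.
$$
\end{definition}

All we need about these operators is continuity and an exchange of two integrals.

\begin{lemma}
\label{lem:kernel}
Let $h\in C^i([a,b])$, $y\in C([a,b])$ and $T\in[a,b]$. Then $\CD{i}h$ is continuous, and
$$
\int_a^T y\;\CD{i}h\,dt=\int_a^b (W_iy)\,h^{(i)}\,dt,
$$
where $W_iy$ is the continuous function
\begin{equation}
\label{eq:W}
W_iy=
\begin{cases}
\gamma_1^i\,{}_tI_T^{i-\alpha_i}y+(-1)^i\gamma_2^i\,{}_aI_t^{i-\beta_i}y
&\text{on }[a,T],\\[1mm]
(-1)^i\gamma_2^i\left({}_aI_t^{i-\beta_i}y-{}_TI_t^{i-\beta_i}y\right)
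&\text{on }[T,b].
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By definition, $\CD{i}h(t)=\int_a^bk(t,\tau)h^{(i)}(\tau)\,d\tau$, where
$$
k(t,\tau)=\gamma_1^i\,\frac{(t-\tau)^{i-1-\alpha_i(t,\tau)}}{\Gamma(i-\alpha_i(t,\tau))}
\quad(\tau<t),
\qquad
k(t,\tau)=(-1)^i\gamma_2^i\,\frac{(\tau-t)^{i-1-\beta_i(\tau,t)}}{\Gamma(i-\beta_i(\tau,t))}
\quad(\tau>t),
$$
and \eqref{eq:W} says that $W_iy(t)=\int_a^Tk(\tau,t)y(\tau)\,d\tau$.
By compactness, $i-\alpha_i$ and $i-\beta_i$ are at least some $\delta>0$, so
$|k(t,\tau)|\le M|t-\tau|^{\delta-1}$ for a constant $M$. Fubini's theorem therefore
gives the identity. Replacing $k$ by $k(t,\tau)\min\{1,m|t-\tau|\}$, which extends
continuously to $[a,b]^2$, changes $\CD{i}h$ and $W_iy$ by $O(m^{-\delta})$,
uniformly in $t$. Hence both are uniform limits of continuous functions.
\end{proof}


\section{Variational problems with higher-order derivatives}
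\label{sec:HO}

Fix $n\in\mathbb{N}$, and $\alpha_i,\beta_i,\gamma^i$ as above for $i=1,\ldots,n$.
Let $L:[a,b]\times\mathbb{R}^{n+1}\to\mathbb{R}$ and
$\phi:[a,b]\times\mathbb{R}\to\mathbb{R}$ be of class $C^1$. The problem is to minimize
\begin{equation}
\label{eq:J}
\J(x,T)=\int_a^TL[x](t)\,dt+\phi(T,x(T)),
\qquad
[x](t)=\left(t,x(t),\CD{1}x(t),\ldots,\CD{n}x(t)\right),
\end{equation}
over the pairs $(x,T)\in C^n([a,b])\times[a,b]$ with prescribed values
$x(a),\ldots,x^{(n-1)}(a)$. Continuity of the $\CD{i}x$, required in \cite{TAT},
is automatic by Lemma~\ref{lem:kernel}. Local minimizers refer to the norm
$\max|x|+\max\sum_i|\CD{i}x|+|T|$. With $\partial_k$ the partial derivative in the
$k$th argument, we abbreviate
$$
y_i(t)=\partial_{i+2}L[x](t)\quad(i=0,\ldots,n),
\qquad
c=\partial_2\phi(T,x(T)).
$$
We write $\delta_{j0}$ for the Kronecker symbol, and omit terms whose weight
$\gamma_1^i$ or $\gamma_2^i$ is zero.

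The next result is \cite[Theorem~3.1]{TAT}. We spell out two provisos that are used
tacitly there: $T$ can be varied in both directions, and the derivatives being
evaluated exist. Section~\ref{sec:ex} shows that neither can be dropped.
Remarks~\ref{rem:reg} and~\ref{rem:end} give what holds without them.

\begin{theorem}[Necessary optimality conditions for \eqref{eq:J}]
\label{thm:main}
Let $(x,T)$ be a local minimizer of \eqref{eq:J} with $a<T<b$. Then each of the
following identities holds wherever the derivatives in it exist: the Euler--Lagrange
equations
\begin{align}
y_0+\sum_{i=1}^n\left(\gamma_1^i\,{}_tD_T^{\alpha_i}y_i
+\gamma_2^i\,{}_aD_t^{\beta_i}y_i\right)&=0\quad\text{on }[a,T],
\label{eq:EL1}\\
\sum_{i=1}^n\gamma_2^i\left({}_aD_t^{\beta_i}y_i
-{}_TD_t^{\beta_i}y_i\right)&=0\quad\text{on }[T,b],
\label{eq:EL2}
\end{align}
and, for $j=0,\ldots,n-1$, the transversality conditions
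\begin{gather}
L[x](T)+\partial_1\phi(T,x(T))+c\,x'(T)=0,
\label{eq:TC1}\\
\sum_{i=j+1}^n\left[\frac{d^{i-1-j}}{dt^{i-1-j}}
\left((-1)^{i-1-j}\gamma_1^i\,{}_tI_T^{i-\alpha_i}y_i\right)
+\frac{d^{i-1-j}}{dt^{i-1-j}}
\left((-1)^{j+1}\gamma_2^i\,{}_TI_t^{i-\beta_i}y_i\right)\right]_{t=T}
+c\,\delta_{j0}=0,
\label{eq:TC2}\\
\sum_{i=j+1}^n(-1)^{j+1}\gamma_2^i\left[\frac{d^{i-1-j}}{dt^{i-1-j}}
\left({}_aI_t^{i-\beta_i}y_i-{}_TI_t^{i-\beta_i}y_i\right)\right]_{t=b}=0.
\label{eq:TC3}
\end{gather}
In \eqref{eq:TC2} it is understood that $\gamma_2^i\,{}_aI_t^{i-\beta_i}y_i$ has
$i-1-j$ derivatives at $T$, which is less than is needed to write \eqref{eq:EL1}
at that point.
\end{theorem}

\begin{proof}
Condition \eqref{eq:TC1} states that the derivative of $s\mapsto\J(x,s)$ vanishes at
the interior minimum $s=T$. From now on $T$ is fixed.

Let $\chi$ be the indicator function of $[a,T)$. Put $w_0=\chi y_0$ and $w_i=W_iy_i$
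for $i=1,\ldots,n$, and define
\begin{equation}
\label{eq:p}
p_0(t)=c\,\chi(t)+\int_t^bw_0\,d\tau,
\qquad
p_j(t)=\int_t^b(p_{j-1}+w_j)\,d\tau\quad(j=1,\ldots,n).
\end{equation}
Since $p_n$ is continuous, there is an $h\in C^{n+1}([a,b])$ with
$$
h^{(n+1)}=p_n,\qquad h(a)=\cdots=h^{(n)}(a)=0.
$$
The pairs $(x+\epsilon h,T)$ are admissible, so the derivative of
$\J(x+\epsilon h,T)$ at $\epsilon=0$ is zero. By Lemma~\ref{lem:kernel},
\begin{equation}
\label{eq:var}
c\,h(T)+\sum_{i=0}^n\int_a^bw_ih^{(i)}\,dt=0.
\end{equation}
The integrals in \eqref{eq:p} vanish at $b$ and $h,\ldots,h^{(n)}$ vanish at $a$,
so ordinary integration by parts gives
$$
c\,h(T)+\int_a^bw_0h\,dt=\int_a^bp_0h'\,dt,
\qquad
\int_a^b(p_{j-1}+w_j)h^{(j)}\,dt=\int_a^bp_jh^{(j+1)}\,dt\quad(j=1,\ldots,n).
$$
Thus \eqref{eq:var} telescopes to $\int_a^bp_n^2\,dt=0$, that is,
\begin{equation}
\label{eq:key}
p_n\equiv0.
\end{equation}

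It remains to read off the conditions. Work on $[a,T]$ and $[T,b]$ separately, with
one-sided values at $T$. On each interval the $p_j$ are of class $C^1$ and
$p_j=-w_{j+1}-p_{j+1}'$. Descending from \eqref{eq:key}, we get
\begin{equation}
\label{eq:mom}
-p_j=\sum_{i=j+1}^n(-1)^{i-1-j}\,w_i^{(i-1-j)}\qquad(j=n-1,\ldots,0)
\end{equation}
wherever the derivatives on the right exist. (The induction works pointwise, since a
derivative at a point presupposes the lower ones nearby.) Now insert \eqref{eq:W},
noting that $(-1)^{i-1-j}(-1)^i=(-1)^{j+1}$, and use three facts visible in
\eqref{eq:p}.
\begin{itemize}
\item $p_0'=-w_0$. This gives $\sum_{i=0}^n(-1)^iw_i^{(i)}=0$, which is
\eqref{eq:EL1} on $[a,T]$ and \eqref{eq:EL2} on $[T,b]$.
\item $p_j(T^-)-p_j(T^+)=c\,\delta_{j0}$. This is \eqref{eq:TC2}, because the term
with ${}_aI_t^{i-\beta_i}y_i$ is common to both lines of \eqref{eq:W} and cancels.
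\item $p_j(b)=0$. This is \eqref{eq:TC3}.\qedhere
\end{itemize}
\end{proof}

The second and third transversality conditions listed in \cite{TAT} are the cases
$j=0$ and $j\ge1$ of \eqref{eq:TC2}.

\begin{remark}
\label{rem:reg}
No continuity or integrability of the Riemann--Liouville derivatives was needed.
Even their existence served only to differentiate sums term by term. For every local
minimizer with $a<T<b$, \eqref{eq:key} shows that the recursion
$$
P_{n-1}=w_n,\qquad P_{j-1}=w_j-P_j'\quad(j=n-1,\ldots,1)
$$
defines $C^1$ functions on $[a,T]$ and on $[T,b]$, namely $P_j=-p_j$. Consequently,
$$
P_0'=w_0,\qquad P_j(T^-)-P_j(T^+)+c\,\delta_{j0}=0,\qquad P_j(b)=0.
$$
These are \eqref{eq:EL1}, \eqref{eq:EL2}, \eqref{eq:TC2} and \eqref{eq:TC3} with the
sums formed before differentiating. In this form they hold with no existence proviso.
\end{remark}

\begin{remark}
\label{rem:end}
The proof of \eqref{eq:key} also applies when $T=b$. It then gives \eqref{eq:EL1} on
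$[a,b]$ and $P_j(b)+c\,\delta_{j0}=0$, while the left side of \eqref{eq:TC1} is
nonpositive. When $T=a$, the cost $\J(x,a)$ is the same for all admissible $x$, and
the left side of \eqref{eq:TC1} is nonnegative.
\end{remark}


\section{Variational problems with time delay}
\label{sec:delay}

Let $\sigma>0$, and let $L$ have one more argument, with $L$ and $\phi$ still of
class $C^1$. We minimize
\begin{equation}
\label{eq:Jd}
\J(x,T)=\int_a^TL\bigl([x](t),x(t-\sigma)\bigr)\,dt+\phi(T,x(T))
\end{equation}
over the pairs $(x,T)\in C^n([a-\sigma,b])\times[a,b]$ with $x$ prescribed on
$[a-\sigma,a]$. The functions $y_i=\partial_{i+2}L$ and $z=\partial_{n+3}L$ are now
evaluated at $([x](t),x(t-\sigma))$. The case $n=1$ of the next result is
\cite[Theorem~4.1]{TAT}; the possibility of higher orders is mentioned there
without proof.

\begin{theorem}[Necessary optimality conditions for \eqref{eq:Jd}]
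\label{thm:delay}
Let $(x,T)$ be a local minimizer of \eqref{eq:Jd} with $a<T<b$. If $\sigma\ge T-a$,
then the conclusions of Theorem~\ref{thm:main} hold. If $\sigma<T-a$, then they hold
with \eqref{eq:EL1} restricted to $[T-\sigma,T]$ and supplemented, wherever the
derivatives exist, by
$$
y_0(t)+z(t+\sigma)+\sum_{i=1}^n\left(\gamma_1^i\,{}_tD_T^{\alpha_i}y_i(t)
+\gamma_2^i\,{}_aD_t^{\beta_i}y_i(t)\right)=0\quad\text{on }[a,T-\sigma].
$$
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, add $z(t+\sigma)$ to $w_0(t)$ on
$E=[a,T-\sigma)$, a set that is empty if $\sigma\ge T-a$. Define $p_j$ and $h$ from
this $w_0$ as before. Since $h(a)=\cdots=h^{(n)}(a)=0$, extending $h$ by zero to
$[a-\sigma,a]$ gives an admissible perturbation. The delayed argument contributes
$$
\int_a^Tz(t)h(t-\sigma)\,dt=\int_Ez(t+\sigma)h(t)\,dt
$$
to the first variation. Hence \eqref{eq:var} holds with the new $w_0$, and the rest of
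the proof applies. If $E$ is not empty, the relation $p_0'=-w_0$ is read on
$[a,T-\sigma]$ and $[T-\sigma,T]$ separately, with one-sided values at $T-\sigma$.
\end{proof}


\section{Examples}
\label{sec:ex}

The following examples show that the two provisos in Theorem~\ref{thm:main} are
required by the statement itself, whatever the method of proof.

\begin{example}
Take $L=-1$ and $\phi=0$. Every admissible pair $(x,b)$ is a minimizer, and
\eqref{eq:TC1} would read $-1=0$. With $L=1$, the condition fails in the same way
at $T=a$.
\end{example}

\begin{example}
Take $[a,b]=[0,2]$, $n=2$, $\alpha_1=1/2$, $\alpha_2=3/2$, $\gamma^1=\gamma^2=(1,0)$
and $x(0)=x'(0)=0$. With $v_i=\CD{i}x$, let
$$
\J(x,T)=\int_0^T\left(v_2^2+v_1+(t-1)v_2\right)dt+(T-1)^2.
$$
Here $v_1(t)=\int_0^tv_2\,d\tau$, since both sides equal
$\int_0^t(t-\tau)^{1/2}x''(\tau)\,d\tau/\Gamma(3/2)$. By the Cauchy--Schwarz inequality,
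$$
\J(x,T)\ge\tfrac12v_1(T)^2+(T-1)v_1(T)+(T-1)^2\ge0,
$$
so $(x,T)=(0,1)$ is a global minimizer. Along it, $c=0$, $y_0=0$, $y_1=1$ and
$y_2=t-1$. On $[0,1)$,
$$
{}_tD_1^{1/2}y_1=\frac{1}{\sqrt{\pi(1-t)}},
\qquad
{}_tD_1^{3/2}y_2=-\frac{1}{\sqrt{\pi(1-t)}}.
$$
Thus \eqref{eq:EL1} holds on $[0,1)$, but neither derivative exists at $t=T$, although
$L$ and $\phi$ are polynomials. The form in Remark~\ref{rem:reg} holds everywhere:
with $r_+=\max\{r,0\}$,
$$
w_1=\frac{(1-t)_+^{1/2}}{\Gamma(3/2)},
\qquad
P_1=w_2=-\frac{(1-t)_+^{3/2}}{\Gamma(5/2)},
\qquad
P_0=w_1-P_1'=0.
$$
\end{example}


\section{Conclusion}
\label{sec:conc}

The optimality conditions of \cite{TAT}, with or without delay, follow from
stationarity in $T$ and the identity $p_n=0$, which takes one perturbation of the state
to prove. The Euler--Lagrange equations express the derivative of $p_0$. The remaining
transversality conditions express the jumps of the $p_j$ at $T$ and their values at
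$b$. The fractional operators enter only through Lemma~\ref{lem:kernel}.


\end{document}
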